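\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}

\begin{document}

\title{\bf A L\'evy--Ottaviani inequality for Bernoulli processes
with no loss in the level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a_1\ge\dots\ge a_n\ge0$ be non-decreasing functions on $[0,1]$ and let
$(\va_i)$ be independent symmetric signs. We prove that
$\P(\sup_x\sum_i a_i(x)\va_i\ge u)\le16\,\P(\sum_i a_i(1)\va_i\ge u)$ for every
$u$. This is the inequality conjectured by W.~Szatzschneider, with $16$ in place
of his constant $2$, which is too small. For $w$ ordered families of such
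functions the best constant is of order $w$. We then consider arbitrary index
sets which lie in a box $\prod_i[0,a_i]$ and contain its top corner. When the
coordinates form a bounded number of ordered families, we show that an
inequality of this kind holds for all subsums if and only if a local mean width
condition is satisfied.
\end{abstract}

\section{Introduction}

Let $\va_1,\dots,\va_n$ be independent with $\P(\va_i=\pm1)=1/2$. Fix positive
numbers $a_1,\dots,a_n$ and a compact set $T$ such that
\begin{equation}\label{box}
a=(a_1,\dots,a_n)\in T\subset[0,a_1]\times\dots\times[0,a_n].
\end{equation}
Thus $a$ is the point of maximal variance of the Bernoulli process indexed by
$T$. For $I\subset\{1,\dots,n\}$ put
$$
X_I=\max_{t\in T}\sum_{i\in I}t_i\va_i,\qquad Y_I=\sum_{i\in I}a_i\va_i,
$$
and write $X,Y$ when $I=\{1,\dots,n\}$. If $T$ consists of the vectors
$(a_1,\dots,a_k,0,\dots,0)$, the L\'evy--Ottaviani inequality gives
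$\P(X_I\ge u)\le2\P(Y_I\ge u)$ for all $I$ and all real $u$. Bednorz and
Martynek \cite{BM} asked whether the tail of $Y$ controls the tail of $X$ for
other sets $T$.

Their question goes back to a problem of Szatzschneider \cite{Sza}. Take
non-decreasing, right-continuous functions $a_i:[0,1]\to\R_+$, put $a_i=a_i(1)$,
and let $T$ be the closure of the curve $(a_1(x),\dots,a_n(x))$. Assume that
\begin{enumerate}
\item $a_1(x)\ge\dots\ge a_n(x)$ for every $x$,
\item $\sum_i a_i(1)\ge1+2a_1(1)$.
\end{enumerate}
Szatzschneider conjectured that $\P(X\ge1)\le2\P(Y\ge1)$ and verified this for
$n=3,4$. It was shown in \cite{BM}, without conditions 1 and 2, that for $u>0$
$$
\P(X\ge8u)\le53\,\P(Y\ge u)\qquad\text{and}\qquad
\P(X\ge14.6u)\le16\,\P(Y\ge u).
$$
We know of no bound in the literature with the same level on both sides and a
constant independent of $n$. The difference is substantial. Multiplying the level
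by a constant can change a tail by an unbounded factor, and at equal levels the
atoms of $Y$ have to be taken into account. Two examples show what can be hoped
for.

\begin{prop}\label{ex}
The ratio $\P(X\ge1)/\P(Y\ge1)$ can be $39/17>2$ under conditions 1 and 2.
Without these conditions, $\P(X\ge u)/\P(Y\ge u)$ can be at least $n+1$.
\end{prop}
\begin{proof}
Let $n=6$, $u=3/2$, $a_1(x)=3/2$ for $x<1$, $a_1(1)=2$, and
$a_i(x)=\mathbf 1_{\{x\ge(i-1)/6\}}$ for $i\ge2$. Write
$S_j=\va_2+\dots+\va_{j+1}$. Then $X\ge u$ when $\va_1=1$ or
$\max_{j\le5}S_j\ge3$, which happens for $32+7$ choices of signs. We have
$Y\ge u$ when $\va_1=1$ and $S_5\ge1$, or $\va_1=-1$ and $S_5=5$, which happens
for $16+1$ choices. After division by $u$ both conditions hold.

Next, let $a_i(x)=1-2^{-i}\mathbf 1_{\{x<i/n\}}$ and $u=n-2+2^{-n}$. Then
$Y\ge u$ only if all signs are positive. If $\va_j$ is the only negative sign,
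the process at $x=(j-1)/n$ equals $n-2+2^{-j}-\sum_{i>j}2^{-i}=u$.
\end{proof}

Our first theorem says that the conjecture is correct apart from the value of
the constant, and that condition 2 is not needed. It also determines the price
of relaxing condition 1.

\begin{theo}\label{main}
Let $a_i:[0,1]\to\R_+$, $i=1,\dots,n$, be non-decreasing.

\noindent{\rm(a)} If $a_1(x)\ge\dots\ge a_n(x)$ for every $x$, then for all
$u\in\R$
$$
\P\Big(\sup_{x\in[0,1]}\sum_{i=1}^na_i(x)\va_i\ge u\Big)
\le16\,\P\Big(\sum_{i=1}^na_i(1)\va_i\ge u\Big).
$$
{\rm(b)} If the functions can be divided into $w$ families, each totally ordered
by pointwise comparison, the same holds with $24w$ in place of $16$.
\end{theo}

By Proposition \ref{ex}, the best constant in (b) lies between $w+1$ and $24w$.
The best constant in (a) lies between $39/17$ and $16$; we do not determine it.

We return to a general set $T$. Let $L(T)$ be the least constant such that
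$$
\P(X_I\ge u)\le L(T)\,\P(Y_I\ge u)\qquad
\text{for all } I\subset\{1,\dots,n\},\ u\in\R.
$$
Call a class of indices \emph{ordered} if, for any $i,j$ in it, one of the
inequalities $t_i\ge t_j$, $t_i\le t_j$ holds on all of $T$. Let $w(T)$ be the
least number of ordered classes which partition $\{1,\dots,n\}$. In particular,
$w(T)=1$ if $T$ consists of non-increasing sequences. Finally, we measure the
size of $T$ near $a$ by
$$
\beta(T)=\sup_{I,\;h>0}\ \frac1h\,\E\max_{t\in T_I(h)}\sum_{i\in I}t_i\va_i,
\qquad
T_I(h)=\Big\{t\in T:\ \sum_{i\in I}a_i(a_i-t_i)\le h^2\Big\}.
$$

\begin{theo}\label{gen}
There is a universal constant $C$ such that every compact set $T$ satisfying
\eqref{box} obeys
$$
e^{\beta(T)^2/32}\le L(T)\le\big(2w(T)\big)^{C(1+\beta(T)^2)}.
$$
\end{theo}

So, for sets with bounded $w(T)$, the quantity $1+\log L(T)$ is comparable with
$1+\beta(T)^2$. The choice $h=\|a\|_2$ gives $\E X\le\beta(T)\|a\|_2$, so
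boundedness of $\beta$ is a local form of the hypothesis of
\cite[Theorem 3]{BM}. The sets $T_I(h)$ are borrowed from Talagrand \cite{Tal},
who used their Gaussian counterparts to decide when the tail of a Gaussian
supremum is asymptotically equal to the tail at the point of maximal variance.

In Section 2 we use Pitman's path transformation to remove the largest
coefficients, up to an arbitrary stopping time. Each theorem then needs a rule
which stops as soon as the remaining sum has a regular tail at the remaining
level. Theorem \ref{main} is proved in Section 3 and Theorem \ref{gen} in
Section 4.

We close this section with three known inequalities. The first is the relaxed
log-concavity of Keller and Klein \cite[Lemma 1.13]{KK}. If
$F(y)=\P(Y_I\ge y)$ and $a_i\le b$ for $i\in I$, then
\begin{equation}\label{KK}
F(x-s)F(z)\le F(x)F(z-s-2b)\qquad\text{for } z\ge x,\ s\ge0.
\end{equation}
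It is stated there for strict tails, and our form follows by taking left limits.
The second is due to Augeri \cite[Proposition 2.4]{Aug}. There is a universal
$C_0$ such that, for every non-empty bounded $V\subset\R^n$,
\begin{equation}\label{Aug}
\log\E\exp\sup_{\xi\in V}\sum_i\big(\xi_i\va_i-\log\cosh\xi_i\big)
\le C_0\,\E\sup_{\xi\in V}\sum_i\xi_i\va_i .
\end{equation}
The third is the Berry--Esseen theorem, whose constant is less than $1$
\cite{vB}. Let $Z$ be a sum of independent centered variables, each bounded in
modulus by $2\ell$, and let $Z'$ be centered Gaussian with the same variance
$\sigma^2>0$. Then for every interval $\Delta$
\begin{equation}\label{BE}
|\P(Z\in\Delta)-\P(Z'\in\Delta)|\le4\ell/\sigma .
\end{equation}

\section{Reflection}

Fix $u\in\R$ and a partition of the indices into $w$ ordered classes. By merging
the $w$ sorted lists we number the indices so that $a_1\ge\dots\ge a_n$, and so
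that $t_i\ge t_j$ on $T$ whenever $i<j$ lie in the same class. For
$0\le k\le n$ write $X_{>k},Y_{>k}$ for $X_I,Y_I$ with $I=\{k+1,\dots,n\}$, and
put
$$
H_k(y)=\P(X_{>k}\ge y),\qquad F_k(y)=\P(Y_{>k}\ge y),\qquad
v_k=u-\sum_{i\le k}a_i\va_i .
$$

Consider a finite word of signs. Following Greene and Kleitman \cite{GK}, read
$-$ as an opening bracket and $+$ as a closing one, and match the brackets in the
usual way. The unmatched positions will be called \emph{free}. They carry some
pluses followed by some minuses, and none of them lies inside a matched pair.
Let $\Pi$ keep the free pluses and reverse all other signs. This is Pitman's
transformation \cite{Pit}, which replaces the partial sums $S_j$ by
$2\max_{0\le i\le j}S_i-S_j$. Whether a plus is free depends only on the
preceding letters, so $\Pi$ commutes with taking prefixes. On $\{-1,1\}^k$,
$k\le n$, we let $\Pi$ act on each of the $w$ classes separately.

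For a word $\eta\in\{-1,1\}^k$ define
$$
v=v(\eta)=u-\sum_{i\le k}a_i\eta_i,\qquad
R(\eta)=2^k\,\P\big(X\ge u,\ \Pi(\va_1,\dots,\va_k)=\eta\big).
$$
Let $\kappa\le n$ be a stopping time for $(\va_i)$. The possible values of
$(\va_1,\dots,\va_\kappa)$ will be called \emph{stopped words}. Each element of
$\{-1,1\}^n$ has exactly one prefix which is a stopped word. Applying this to
$\Pi\va$ and to $\va$ we get
\begin{equation}\label{stop}
\P(X\ge u)=\sum_\eta2^{-k}R(\eta),\qquad
\P(Y\ge u)=\sum_\eta2^{-k}F_k(v(\eta)),
\end{equation}
where $\eta$ runs over the stopped words and $k$ is the length of $\eta$. Our
task is therefore to choose $\kappa$ so that $R(\eta)$ is at most a constant
multiple of $F_k(v)$ for every stopped word.

Below $\N=\{0,1,\dots\}$ and $|q|=q_1+\dots+q_w$. To include the empty word, for
which $R=H_0(u)$, we agree that $a_0=\infty$ and $0\cdot\infty=0$.

\begin{prop}\label{refl}
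For every word $\eta$ of length $k$,
$$
R(\eta)\le\sum_{q\in\N^w}H_k(v+|q|a_k).
$$
\end{prop}
\begin{proof}
We may assume that $k\ge1$ and $\eta=\Pi e$ for some $e\in\{-1,1\}^k$. In
$\eta$, each matched pair of $e$ reads $(+,-)$ and each free position of $e$
carries a plus. Matching the brackets of $\eta$ in each class, now with $+$ as
the opening bracket, recovers the same pairs. So all preimages of $\eta$ have the
same pairs and the same free positions. If the $j$th class has $r_j$ free
positions, the preimages are the words $e^q$, $0\le q_j\le r_j$, in which exactly
the last $q_j$ free positions of the $j$th class carry a minus.

A matched pair $i<i'$ contributes $t_{i'}-t_i\le0$ to $\sum t_ie^q_i$ and
$a_i-a_{i'}\ge0$ to $\sum a_i\eta_i=u-v$. Hence, for $t\in T$,
\begin{equation}\label{path}
\sum_{i\le k}t_ie^q_i\le u-v-\sum_{i\ \mathrm{free}}(a_i-t_ie^q_i).
\end{equation}
All terms of the last sum are non-negative, and the $|q|$ terms with $e^q_i=-1$
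are at least $a_k$. Thus on the event $(\va_1,\dots,\va_k)=e^q$ the inequality
$X\ge u$ forces $X_{>k}\ge v+|q|a_k$. This event has probability $2^{-k}$ and is
independent of $X_{>k}$. It remains to sum over $q$.
\end{proof}

\section{Martingales}

In this section $T$ is the closure of a curve with non-decreasing coordinates;
functions which vanish identically are discarded. Keeping only $a$ and one
maximizer for each $I$ and each choice of signs, we may assume that $T$ is a
finite set $t^1\le\dots\le t^m=a$, ordered coordinatewise. Put
$$
G_k(y)=\E(Y_{>k}-y)_+=\int_y^\infty F_k(x)\,dx .
$$

The first estimate combines Doob's inequality with a martingale having
prescribed marginals, a familiar device (see \cite{HPRY}).

\begin{lema}\label{doob}
For all $I$, $y\in\R$ and $s>0$,
$$
\P(X_I\ge y)\le\frac1s\,\E(Y_I-y+s)_+,\qquad
\E(X_I-y)_+\le2\,\E(Y_I-y)_+ .
$$
\end{lema}
\begin{proof}
Independently for each $i$, and independently of $\va$, construct signs
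$\delta_i^1,\dots,\delta_i^m$ as follows. The first is symmetric. With
probability $t_i^j/t_i^{j+1}$ (where $0/0=1$) let
$\delta_i^{j+1}=\delta_i^j$, and otherwise let $\delta_i^{j+1}$ be a fresh
symmetric sign. Every $\delta_i^j$ is symmetric, and
$Z_j=\sum_{i\in I}t_i^j\delta_i^j$ is a martingale whose final value has the law
of $Y_I$.

For fixed $i$ and fixed numbers $y_1,\dots,y_m$, the events
$\{t_i^j\va_i\ge y_j\}$ are nested, because $t_i^j\ge0$. Therefore
$$
\P(\exists j:\ t_i^j\va_i\ge y_j)=\max_j\P(t_i^j\va_i\ge y_j)
\le\P(\exists j:\ t_i^j\delta_i^j\ge y_j).
$$
Replacing one coordinate at a time, conditionally on the others, we obtain
$\P(X_I\ge y)\le\P(\max_jZ_j\ge y)$. Doob's inequality for the submartingale
$(Z_j-y+s)_+$ gives the first claim.

For the second, take independent random indices $\tau_i$, independent of $\va$,
with $\P(\tau_i\le j)=t_i^j/a_i$. Then
$$
X_I\le\E_\tau\max_j\sum_{i\in I:\ \tau_i\le j}a_i\va_i .
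$$
For fixed $\tau$, the tail of this maximum is at most twice the tail of $Y_I$,
by the L\'evy--Ottaviani inequality. Integrate the tails and use Jensen's
inequality.
\end{proof}

To obtain linear dependence on $w$ we need a variant of Proposition \ref{refl}
in which the first free minus of each class costs $2a_k$. Let $c_m$ be the
number of $q\in\N^w$ with $\sum_j\lceil q_j/2\rceil=m$, so that
$$
\phi(z):=\sum_{m\ge0}c_mz^m=\Big(\frac{1+z}{1-z}\Big)^w .
$$

\begin{lema}\label{pair}
For every word $\eta$ of length $k$ and every $s>0$,
$$
R(\eta)\le\frac1s\sum_{m\ge0}c_m\,G_k(v+2ma_k-s).
$$
\end{lema}
\begin{proof}
For $k=0$ this is Lemma \ref{doob}. Otherwise we use the preimages $e^q$ from
the proof of Proposition \ref{refl}. Split each range $\{0,\dots,r_j\}$ into
$\{0,1\},\{2,3\},\dots$, where the last set may be a singleton. Let $B$ be a
product of such sets, and let $q^0$ be its least element. The words $e^q$,
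$q\in B$, agree outside a set $J$ of free positions, and take all $2^{|J|}$
possible values on $J$. If $(\va_1,\dots,\va_k)$ is one of these words and
$X\ge u$, then \eqref{path} gives
$$
X_{J\cup\{k+1,\dots,n\}}\ge v+|q^0|a_k+\sum_{i\in J}a_i .
$$
By Lemma \ref{doob}, the contribution of $B$ to $R(\eta)$ is at most
$$
\frac{2^{|J|}}s\,\E\Big(Y_{>k}-v-|q^0|a_k-\sum_{i\in J}a_i(1-\va_i)+s\Big)_+
\le\frac1s\sum_{q\in B}G_k\big(v+(|q^0|+2|q-q^0|)a_k-s\big).
$$
Since $q^0_j+2(q_j-q^0_j)=2\lceil q_j/2\rceil$, summation over $B$ completes the
proof.
\end{proof}

We now choose the stopping time. The fact that we stop at time $k$ bounds $F_k$
to the left of $v$. The fact that we did not stop at time $k-1$ makes $F_k$
decay geometrically to the right of $v$.

\begin{lema}\label{scale}
Let $K>1$, $\theta>0$, and assume that $\P(Y\ge u)<1/K$. Let $\kappa$ be the
first $k\in\{0,\dots,n-1\}$ such that
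$$
F_k(v_k-\theta a_{k+1})\le KF_k(v_k),
$$
and let $\kappa=n$ if there is none. Then for every stopped word, of length $k$,
there is a finite $b\in(0,a_k]$ such that
\begin{equation}\label{env}
F_k(v+bx)\le K^{-\lfloor x/(2+\theta)\rfloor}F_k(v)
\qquad\text{for all }x>-\theta .
\end{equation}
\end{lema}
\begin{proof}
Write $F=F_k$. This is a non-increasing, left-continuous step function, so the
set $\{b>0:F(v-\theta b)>KF(v)\}$ has the form $[b^*,\infty)$ with
$0<b^*\le\infty$. If $k<n$, the stopping rule gives $b^*>a_{k+1}$. If $k=0$,
then $b^*<\infty$, because $KF_0(u)<1$. Put $b=\min(b^*,a_k)$. This number is
finite and bounds all coefficients of $Y_{>k}$. Since $b\le b^*$, inequality
\eqref{env} holds for $-\theta<x<0$.

We claim that $F(x_0-\theta b)>KF(x_0)$ for some $x_0\le v+2b$. If $b=b^*$, take
$x_0=v$. Otherwise $k\ge1$ and $b=a_k$. We did not stop at time $k-1$, so
$v'=v+b\eta_k$ satisfies
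$$
F_{k-1}(v'-\theta b)>KF_{k-1}(v').
$$
As $F_{k-1}(y)=\frac12F(y-b)+\frac12F(y+b)$, one of the points $x_0=v'\pm b$ has
the required property.

For $y\ge v$, apply \eqref{KK} with $x=x_0$, $s=\theta b$ and
$z=y+(2+\theta)b\ge x_0$. It yields $F(y+(2+\theta)b)\le F(y)/K$. Iterating this
inequality proves \eqref{env} for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Take $K=4$ and $\theta=1$. We may assume that $\P(Y\ge u)<1/K$, since
otherwise the claim is trivial. For a stopped word, integration of \eqref{env}
gives
$$
G_k(v)\le3b\sum_{j\ge0}4^{-j}F_k(v)=4bF_k(v),\qquad G_k(v-b)\le8bF_k(v).
$$
By Proposition \ref{refl} with $w=1$, the inequality $b\le a_k$ and
Lemma \ref{doob},
\begin{align*}
R(\eta)&\le H_k(v)+\sum_{q\ge1}H_k(v+qb)\le H_k(v)+\frac1b\,\E(X_{>k}-v)_+\\
&\le\frac{G_k(v-b)+2G_k(v)}b\le16F_k(v).
\end{align*}
The assertion follows from \eqref{stop}.

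(b) Take $K=6w$, $N=5w$ and $\theta=2/(N-1)$. Again we may assume that
$\P(Y\ge u)<1/K$. For a stopped word put $s=\theta b$, so that $2b=(N-1)s$ and
$(2+\theta)b=Ns$. By \eqref{env} and $b\le a_k$,
$$
\frac1s\,G_k(v+2ma_k-s)\le F_k(v)\sum_{j\ge mN-m-1}K^{-\lfloor j/N\rfloor}.
$$
The terms with $j\ge mN$ add up to $NK^{1-m}/(K-1)\le6wK^{-m}$. In each of the
other $m+1$ terms we have $\lfloor j/N\rfloor\ge m-1-m/N$. Since
$K^{1/N}\le6^{1/5}<3/2$, each of them is at most $6wz^m$, where $z=1/(4w)$.
Lemma \ref{pair} now gives
$$
R(\eta)\le6w\big(\phi(z)+z\phi'(z)+\phi(1/K)\big)F_k(v).
$$
The function $\log\frac{1+y}{1-y}$ is convex on $[0,1)$ and vanishes at $0$, so
$\phi(y/w)\le\frac{1+y}{1-y}$ there. Hence $\phi(z)\le5/3$, $\phi(1/K)\le7/5$
and $z\phi'(z)=2wz\phi(z)/(1-z^2)\le8/9$. These bounds add up to less than $4$,
and \eqref{stop} completes the proof.
\end{proof}

\section{Tilting}

Now $T$ is an arbitrary compact set satisfying \eqref{box}, and
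$\beta=\beta(T)$. This quantity is invariant under dilations of $T$. Neither
$\beta(T)$ nor $w(T)$ increases when coordinates are deleted. We begin with the
necessity of the mean width condition.

\begin{lema}\label{nec}
Suppose that
\begin{equation}\label{lap}
\E e^{\lambda X_J}\le A\,\E e^{\lambda Y_J}\qquad
\text{for all } J\subset\{1,\dots,n\},\ \lambda>0 .
\end{equation}
Then $\beta^2\le32\log A$.
\end{lema}
\begin{proof}
Clearly $A\ge1$. Fix $I$ and $h$, put $U=a-T_I(h)$, and define $\gamma$ by
$$
\gamma h=\E\max_{t\in T_I(h)}\sum_{i\in I}t_i\va_i
=\E\max_{d\in U}\sum_{i\in I}d_i\va_i .
$$
We may assume that $\gamma>0$. Let $\lambda=\gamma/(8h)$ and
$J=\{i\in I:\lambda a_i\le1/2\}$. For $d\in U$ we have $d_i\ge0$ and
$\sum_{i\in I}a_id_i\le h^2$, hence
$\sum_{i\in I\setminus J}d_i\le2\lambda h^2$.

Let $\Q$ be the probability with density proportional to $e^{\lambda Y_J}$.
Under $\Q$ the signs are independent, and for $i\in J$ their means are
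$m_i=\tanh(\lambda a_i)\le\lambda a_i\le1/2$. The centered variable $m_i-\va_i$
takes two values, one at most $-1/2$ and one at least $1/2$. It therefore
dominates half a symmetric sign in the convex order. Consequently
$$
\E_\Q(X_J-Y_J)\ge\E_\Q\max_{d\in U}\sum_{i\in J}d_i(m_i-\va_i)-\lambda h^2
\ge\frac{\gamma h-2\lambda h^2}2-\lambda h^2=\frac{\gamma h}4 .
$$
By \eqref{lap} and Jensen's inequality,
$A\ge\E_\Q e^{\lambda(X_J-Y_J)}\ge e^{\gamma^2/32}$.
\end{proof}

The next lemma takes the place of Lemma \ref{doob}. It follows Cram\'er's method
of tilting and normal approximation. The additional difficulty is that $X_I-Y_I$
may depend on every sign. We overcome it by leaving out one part of the
coordinates at a time.

\begin{lema}\label{local}
Let $\ell\ge1$ and $\lambda>0$, and assume that $\lambda a_i\le\ell$ for
$i\in I$. Put
$$
g=\sum_{i\in I}a_i\tanh(\lambda a_i)-\frac{24\ell}\lambda .
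$$
Then, with a universal constant $C_1>0$, for all $y\in\R$
$$
\P(X_I\ge g+y)\le e^{C_1\ell(1+\beta^2)}e^{-\lambda y}\,\P(Y_I\ge g).
$$
\end{lema}
\begin{proof}
By dilation we may take $\lambda=1$. Let $M=\E e^{Y_I}$ and
$d\Q=M^{-1}e^{Y_I}d\P$. For $J\subset I$ write $D_J=X_J-Y_J\ge0$.

\emph{Step 1.} We show that
\begin{equation}\label{mom}
\E_\Q e^{3D_J/2}\le A:=20\,e^{9C_0^2\ell\beta^2}.
\end{equation}
Put $\psi=\log\cosh$ and $\xi(t)=\frac32t-\frac12a$. Then
$$
\E_\Q e^{3D_J/2}
=\E\exp\max_{t\in T}\sum_{i\in J}\big(\xi_i(t)\va_i-\psi(a_i)\big).
$$
With $\rho_i=1-t_i/a_i\in[0,1]$ we have
$\xi_i(t)=(1-\rho_i)a_i+\rho_i(-a_i/2)$. The function $\psi$ is even and convex,
and $\psi(0)=0$. Also $\psi(x)\ge x^2/(4\ell)$ on $[0,\ell]$, because
$\tanh x\ge x/(1+x)\ge x/(2\ell)$ there. Hence
$$
\psi(\xi_i(t))\le\psi(a_i)-\frac{\rho_i}2\psi(a_i)
\le\psi(a_i)-\frac{a_i(a_i-t_i)}{8\ell}.
$$
Divide $T$ into the layers $(j-1)\ell\le\sum_{i\in J}a_i(a_i-t_i)<j\ell$,
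$j\ge1$. The $j$th layer lies in $T_J(\sqrt{j\ell})$. Applying \eqref{Aug} to
the image of each non-empty layer under $t\mapsto(\xi_i(t))_{i\in J}$, we obtain
$$
\E_\Q e^{3D_J/2}\le\sum_{j\ge1}
\exp\Big(-\frac{j-1}8+\frac32C_0\beta\sqrt{j\ell}\Big).
$$
Since $\frac32C_0\beta\sqrt{j\ell}\le j/16+9C_0^2\ell\beta^2$, this gives
\eqref{mom}.

\emph{Step 2.} Let $p=\Q(|Y_I-\E_\Q Y_I|\le24\ell)$. We show that for every real
$x$
\begin{equation}\label{win}
W:=\E_\Q\, e^{x-Y_I}\mathbf 1_{\{X_I\ge x\}}\le48Ap .
\end{equation}
Let $\sigma^2$ be the variance of $Y_I$ under $\Q$. If $\sigma\le12\ell$, then
$p\ge3/4$ by Chebyshev's inequality, while $W\le\E_\Q e^{D_I}\le A$.

Suppose that $\sigma>12\ell$. The standard normal density exceeds $0.24$ on
$[-1,1]$, so \eqref{BE} gives
$$
p\ge\Q(|Y_I-\E_\Q Y_I|\le12\ell)\ge(24\cdot0.24-4)\frac\ell\sigma
\ge\frac\ell\sigma .
$$
Split $I$ into three parts by adding the indices one at a time to a part whose
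current $\Q$-variance is smallest. The three variances differ by at most
$\ell^2$, so each is at least $\sigma^2/3-\ell^2\ge\sigma^2/4$. Let
$J_1,J_2,J_3$ be the complements of the parts in $I$. They cover every index
twice, whence $2D_I\le D_{J_1}+D_{J_2}+D_{J_3}$. Thus $X_I\ge x$ implies
$Y_I\ge x-\frac32D_{J_r}$ for some $r$.

Condition on the signs in $J_r$. This fixes $D_{J_r}$. By \eqref{BE}, applied to
the remaining part, the conditional probability that $Y_I$ lies in a given
interval of length one is at most $2(1+4\ell)/\sigma\le10\ell/\sigma$. Cutting
the half-line $[x-\frac32D_{J_r},\infty)$ into such intervals, we get
$$
W\le\frac{10\ell}\sigma\sum_{j\ge0}e^{-j}\,\sum_{r=1}^3\E_\Q e^{3D_{J_r}/2}
\le\frac{48A\ell}\sigma\le48Ap .
$$

\emph{Step 3.} Since $g=\E_\Q Y_I-24\ell$, we have
$\P(Y_I\ge g)\ge Me^{-g-48\ell}p$. On the other hand,
$\P(X_I\ge x)=Me^{-x}W$. Taking $x=g+y$ and using \eqref{win}, we conclude that
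$\P(X_I\ge g+y)\le48Ae^{48\ell}e^{-y}\P(Y_I\ge g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
Integration of the tails gives \eqref{lap} with $A=L(T)$, so the lower bound
follows from Lemma \ref{nec}. For the upper bound it is enough to treat
$I=\{1,\dots,n\}$, since coordinates can be deleted. We use the notation of
Section 2 with $w=w(T)$. Put $\ell=\log(3w)\ge1$, $B=e^{C_1\ell(1+\beta^2)}$,
$\lambda_i=\ell/a_i$ for $1\le i\le n$, and
$$
g_k(\lambda)=\sum_{i>k}a_i\tanh(\lambda a_i)-\frac{24\ell}\lambda .
$$
Each $g_k$ is continuous and increasing, and tends to $-\infty$ as
$\lambda\to0$. Let $\kappa$ be the first $k\in\{0,\dots,n-1\}$ with
$v_k\le g_k(\lambda_{k+1})$, and let $\kappa=n$ if there is none.

If $\kappa=0$, then $u=g_0(\lambda)$ for some $\lambda\le\lambda_1$, and
Lemma \ref{local} gives $\P(X\ge u)\le B\,\P(Y\ge u)$. Otherwise consider a
stopped word of length $k\ge1$. We did not stop at time $k-1$, so
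\begin{equation}\label{prev}
v>g_{k-1}(\lambda_k)-a_k\ge g_k(\lambda_k)-a_k .
\end{equation}
We claim that
\begin{equation}\label{dec}
H_k(v+ja_k)\le Be^{\ell(25-j)}F_k(v)\qquad\text{for all } j\in\N .
\end{equation}

If $k<n$, let $\lambda$ be the least point of $[\lambda_k,\lambda_{k+1}]$ at
which $g_k(\lambda)\ge v$. Either $g_k(\lambda)=v$ or $\lambda=\lambda_k$. By
\eqref{prev}, in both cases $0\le\lambda(g_k(\lambda)-v)\le\ell$. Moreover,
$\lambda a_{k+1}\le\ell\le\lambda a_k$. Lemma \ref{local} with
$y=v+ja_k-g_k(\lambda)$ therefore gives
$$
H_k(v+ja_k)\le Be^{\ell(1-j)}F_k(g_k(\lambda))\le Be^{\ell(1-j)}F_k(v).
$$
If $k=n$, then $H_n=F_n=\mathbf 1_{(-\infty,0]}$, and \eqref{prev} reads
$v>-25a_n$. The left-hand side of \eqref{dec} is then at most $F_n(v)$ and
vanishes for $j\ge25$. This proves the claim.

By Proposition \ref{refl} and \eqref{dec},
$$
R(\eta)\le Be^{25\ell}\Big(1-\frac1{3w}\Big)^{-w}F_k(v)
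\le\frac32\,(3w)^{25+C_1(1+\beta^2)}F_k(v),
$$
and \eqref{stop} completes the proof.
\end{proof}

Theorem \ref{gen} and Lemma \ref{nec} show that, for bounded $w(T)$, it suffices
to compare Laplace transforms.

\begin{coro}
If $T$ satisfies \eqref{box} and \eqref{lap}, then
$L(T)\le(2w(T))^{C(1+32\log A)}$.
\end{coro}

\begin{rema}
For a monotone curve, $\beta(T)\le1$. Indeed, $a-T_I(h)$ is totally ordered and
its largest element $d$ satisfies
$\sum_{i\in I}d_i^2\le\sum_{i\in I}a_id_i\le h^2$. By the second part of
Lemma \ref{doob}, the expected maximum over this set is at most
$\E|\sum_{i\in I}d_i\va_i|\le h$. So Theorem \ref{gen} also gives
Theorem \ref{main}(a), with an unspecified constant.
\end{rema}

\begin{rema}
The exponent of $w(T)$ in Theorem \ref{gen} has the right order. Let $T$ consist
of the vectors in $\{0,1\}^n$ with at most $r$ zeros, where $1\le r<n$. Then
$w(T)=n$, and $\beta(T)\le\sup_h\min(h^2,r)/h=\sqrt r$. We have $X\ge n-r$
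whenever at most $r$ signs are negative, while $Y\ge n-r$ allows at most $r/2$
negative signs. Hence $L(T)\ge c(r)\,n^{r/2}$ with $c(r)>0$.
\end{rema}

\begin{rema}
The lower bound in Theorem \ref{gen} requires subsums in the definition of
$L(T)$. Given any $T$, let $T'=\{(N,a)\}\cup(\{0\}\times T)\subset\R^{n+1}$ with
$N\ge2\sum_ia_i$. The supremum over $T'$ never exceeds $N+Y$, so for the full
sum the L\'evy--Ottaviani inequality holds on $T'$ with constant $2$. Yet
$\beta(T')\ge\beta(T)$ can be arbitrarily large.
\end{rema}

\end{document}
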